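\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\aaa}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{A Short Proof of the Sample Complexity\\ of Rules-First Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
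\maketitle

\begin{abstract}
Cohen, Daniely, Globerson and Elidan showed that linear predictors with $k$ unrestricted weights, and with norm at most $B$ on the other weights, can be learned from $\tilde O((k\log d+B^2)/\epsilon^2)$ examples. Their proof imports a bound that rests on pseudo-dimension, Sudakov minoration and chaining. We give a half-page proof that needs none of these: round the unrestricted part of the prediction, count the outcomes, and treat each outcome as a fixed offset. It covers the $\ell_2$ and $\ell_1$ classes together, and in the $\ell_2$ case leaves no logarithm on $B^2$. We also give direct arguments, without boosting, for the two realizable bounds that they derive from this theorem.
\end{abstract}

\section{Introduction}

Some inputs can be classified by looking at one feature. A message that links to a known fraudulent site is spam, whatever else it says. Other messages call for weighing many weak signals. A \emph{rules-first classifier} \citep{cohen2019} handles both cases: it checks $k$ decisive features, and falls back on a linear predictor of norm at most $B$ when none is present.

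The main theorem of \citet{cohen2019}, their Theorem 1, says that the statistical costs of the two parts add. Predictors $\ww+\vv$, with $\|\ww\|_2\le B$ and with $\vv$ an arbitrary $k$-sparse vector, have sample complexity $\tilde O((k\log d+B^2)/\epsilon^2)$. Their bounds for realizable distributions and for efficient learning are both deduced from it.

The difficulty is that the two parts call for different tools. The vector $\ww$ has small norm and high dimension, while $\vv$ has few coordinates and no norm bound. The existing proof, through a theorem of \citet{sabato2013}, converts both parts to covering numbers, combines the covers, and converts back by chaining.

We never cover the first part. It moves a prediction by at most $B$, and the ramp loss is constant on each side of $[0,1]$. Hence the exact value of the sparse part matters only inside $[-B,B+1]$. Once it is rounded to a grid in that interval, it has at most $(2dm^2)^k$ possible behaviors on $m$ examples. Each behavior leaves an ordinary norm-bounded class with a fixed offset, and the choice among them costs only the logarithm of their number.

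The tools are standard. In particular, the last step follows \citet{maurer2014}. Section~\ref{sec:related} compares the two proofs and gives further credit.

\section{Preliminaries}\label{sec:prelim}

We write $[d]=\{1,\dots,d\}$, $\xx(j)$ for feature $j$ of $\xx$, and $\|\vv\|_0$ for the number of nonzero entries of $\vv$. Throughout, $d\ge2$, $k\in[d]$ and $B>0$.

\paragraph{Loss and Sample Complexity:}
A sample $S=((\xx_i,y_i))_{i=1}^m$ consists of independent draws from a distribution $\DD$ on $\reals^d\times\{\pm1\}$. Like \citet{cohen2019}, we take $\DD$ to have finite support, only to avoid questions of measurability. Let
\[
\phi(s)=\min\{1,\max\{0,1-s\}\}.
\]
This function is $1$-Lipschitz, equals $1$ for $s\le0$, and equals $0$ for $s\ge1$. The ramp losses $\ell(h,\DD)$ and $\ell(h,S)$ are the averages of $\phi(yh(\xx))$ over $\DD$ and over $S$. The ramp loss bounds the classification error from above, and equals it when $h$ takes values in $\{\pm1\}$.

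\begin{definition}[Sample Complexity]
The sample complexity of $\HH$ is the least number of examples from which on some algorithm, for every $\DD$, returns with probability at least $1-\delta$ a predictor $h$ with $\ell(h,\DD)\le\inf_{h'\in\HH}\ell(h',\DD)+\epsilon$.
\end{definition}

In $\tilde O$ bounds, $\delta$ is a constant and logarithmic factors are suppressed.

\paragraph{Standard Tools:}
The Rademacher complexity of a nonempty bounded set $A\subset\reals^m$ is $\RR(A)=\frac1m\E\sup_{\aaa\in A}\sum_i\sigma_ia_i$, where the $\sigma_i$ are independent uniform signs. We use four textbook facts. The first is also the starting point of the earlier proof. We recall the proofs of the other three, so that the full cost of the argument is visible.

\medskip\noindent\textbf{(F1) Symmetrization} \citep[Theorem 3.3, applied to the loss and to one minus the loss]{mohri2018}.
\emph{Suppose that for every sample of size $m$, the set $\{(\phi(y_ih(\xx_i)))_{i}:h\in\HH\}$ has Rademacher complexity at most $r$. Then with probability at least $1-\delta$, every $h\in\HH$ satisfies $|\ell(h,\DD)-\ell(h,S)|\le 2r+\sqrt{\ln(2/\delta)/(2m)}$.}

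\medskip\noindent\textbf{(F2) Contraction.}
\emph{If $\phi_1,\dots,\phi_m$ are $1$-Lipschitz, then $\RR(\{(\phi_i(a_i))_i:\aaa\in A\})\le\RR(A)$.}

Remove the $\phi_i$ one at a time. Fix all signs but $\sigma_i$, and let $g(\aaa)$ be the contribution of the other coordinates. The average over $\sigma_i$ of the supremum is $\frac12\sup_{\aaa,\aaa'}[g(\aaa)+g(\aaa')+\phi_i(a_i)-\phi_i(a_i')]$. Bound the last difference by $|a_i-a_i'|$, and drop the absolute value by the symmetry between $\aaa$ and $\aaa'$.

\medskip\noindent\textbf{(F3) Unions.}
\emph{If $A_1,\dots,A_N\subset[-1,1]^m$, then $\RR(\bigcup_jA_j)\le\max_j\RR(A_j)+\sqrt{2\ln(N)/m}$.}

Flipping one sign changes $X_j=\sup_{\aaa\in A_j}\sum_i\sigma_ia_i$ by at most $2$. The bounded differences inequality \citep{mcdiarmid1989}, which also underlies (F1), therefore gives $\E e^{\lambda(X_j-\E X_j)}\le e^{\lambda^2m/2}$ for $\lambda>0$. Summing over $j$ and using Jensen's inequality, $\E\max_j(X_j-\E X_j)\le\ln(N)/\lambda+\lambda m/2$. Now optimize $\lambda$.

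\medskip\noindent\textbf{(F4) Sign patterns.}
\emph{For affine functions $f_1,\dots,f_n$ on $\reals^k$, the pattern $(\one[f_j(\vv)\ge0])_{j\in[n]}$ takes at most $(n+1)^k$ values.}

This is trivial if $n=0$ or $k=0$, and a constant $f_n$ adds no patterns. Otherwise, each pattern of $f_1,\dots,f_{n-1}$ occupies a convex set, which $f_n$ can split only if the set meets the hyperplane $f_n=0$. By induction the count is at most $n^k+n^{k-1}\le(n+1)^k$.

\section{The Rules-First Learning Problem}

The two hypothesis classes of \citet{cohen2019} are
\begin{align*}
\HH_{2,0}&=\{\xx\mapsto\inner{\ww+\vv,\xx}:\ \|\ww\|_2\le B,\ \|\vv\|_0\le k\}&&\text{on the domain }\|\xx\|_2\le1,\\
\HH_{1,0}&=\{\xx\mapsto\inner{\ww+\vv,\xx}:\ \|\ww\|_1\le B,\ \|\vv\|_0\le k\}&&\text{on the domain }\|\xx\|_\infty\le1.
\end{align*}
The entries of $\vv$ may be large enough to overrule $\ww$, and so play the role of rules. The motivating distributions are those with exact rules. Say that a set $\KK\subset[d]$ \emph{covers} $\xx$ if $\xx(j)>0$ for some $j\in\KK$.

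\begin{definition}\label{def:real}
A distribution with $\|\xx\|_2\le1$ is $(k,B)$-realizable if there are $\KK^*\subset[d]$ and $\ww^*$, with $|\KK^*|\le k$ and $\|\ww^*\|_2\le B$, such that every $(\xx,y)$ in its support has $y=1$ if $\KK^*$ covers $\xx$, and $y\inner{\ww^*,\xx}\ge1$ otherwise.
\end{definition}

Learning such a distribution means finding a classifier with error at most $\epsilon$. This paper contributes the following.
\begin{itemize}
\item One short proof of the sample complexity bounds for $\HH_{2,0}$ and $\HH_{1,0}$. It gives uniform convergence under arbitrary distributions.
\item Separate, direct proofs of the bounds for $(k,B)$-realizable distributions, with and without the requirement of efficiency.
\end{itemize}
Our theorems and corollary carry the numbers of their counterparts in \citet{cohen2019}.

\section{Sample Complexity}\label{sec:sample}

\begin{theorem}\label{thm:20}
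$\HH_{2,0}$ has sample complexity $O\!\left(\dfrac{k\log(d/\epsilon)+B^2+\log(1/\delta)}{\epsilon^2}\right)$.
\end{theorem}

\begin{theorem}\label{thm:10}
$\HH_{1,0}$ has sample complexity $O\!\left(\dfrac{k\log(d/\epsilon)+B^2\log d+\log(1/\delta)}{\epsilon^2}\right)$.
\end{theorem}

Both follow from the next proposition, which bounds the cost of adding an unrestricted sparse predictor to any bounded class.

\begin{proposition}\label{prop:main}
Let $A\subset[-B,B]^m$ be nonempty, let $\zz_1,\dots,\zz_m\in\reals^d$ be arbitrary, and let
\[
L=\big\{\big(\phi(a_i+\inner{\vv,\zz_i})\big)_{i\in[m]}:\ \aaa\in A,\ \|\vv\|_0\le k\big\}.
\]
Then
\[
\RR(L)\le\RR(A)+\frac{2B+1}{m}+\sqrt{\frac{2k\ln(2dm^2)}{m}}.
\]
\end{proposition}

\begin{proof}
\emph{Round.} Let $\gamma=(2B+1)/m$ and $t_j=-B+j\gamma$ for $j\in[m]$. The map
\[
q(s)=-B+\gamma\,|\{j\in[m]:s\ge t_j\}|
\]
clips $s$ to $[-B,B+1]$ and rounds it down to a grid of spacing $\gamma$. We claim that
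\begin{equation}\label{eq:round}
|\phi(a+s)-\phi(a+q(s))|\le\gamma\qquad\text{for all }|a|\le B\text{ and }s\in\reals.
\end{equation}
If $s<-B$, both losses are $1$. If $s>B+1$, both are $0$. Otherwise $|s-q(s)|\le\gamma$.

\emph{Count.} Let $Q=\{(q(\inner{\vv,\zz_i}))_{i\in[m]}:\|\vv\|_0\le k\}$. Fix $k$ coordinates that contain the support of $\vv$. The rounded vector is determined by the pattern of the $m^2$ affine functions $\inner{\vv,\zz_i}-t_j$ of these coordinates. By (F4),
\[
|Q|\le\binom dk(m^2+1)^k\le(2dm^2)^k.
\]

\emph{Fix the offset.} For $\bb\in Q$, let $L_\bb=\{(\phi(a_i+b_i))_{i\in[m]}:\aaa\in A\}\subset[0,1]^m$. Each map $a\mapsto\phi(a+b_i)$ is $1$-Lipschitz, so $\RR(L_\bb)\le\RR(A)$ by (F2). By \eqref{eq:round}, each vector of $L$ is within $\gamma$, in every coordinate, of a vector of $\bigcup_\bb L_\bb$. Hence (F3) gives
\[
\RR(L)\le\gamma+\RR\Big(\bigcup_{\bb\in Q}L_\bb\Big)\le\gamma+\RR(A)+\sqrt{\frac{2\ln|Q|}{m}}.\qedhere
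\]
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:20} and~\ref{thm:10}]
Consider $\HH_{p,0}$ with $p\in\{1,2\}$, and fix a sample. Put $\zz_i=y_i\xx_i$ and $A=\{(\inner{\ww,\zz_i})_i:\|\ww\|_p\le B\}\subset[-B,B]^m$. Then $L$ is the set of loss vectors in (F1). Moreover,
\begin{align*}
\RR(A)&=\tfrac Bm\,\E\big\|\textstyle\sum_i\sigma_i\zz_i\big\|_2\le\tfrac Bm\big(\sum_i\|\zz_i\|_2^2\big)^{1/2}\le B/\sqrt m&&(p=2),\\
\RR(A)&=\tfrac Bm\,\E\big\|\textstyle\sum_i\sigma_i\zz_i\big\|_\infty\le B\sqrt{2\ln(2d)/m}&&(p=1).
\end{align*}
The first line uses Jensen's inequality, and the second uses (F3) for the $2d$ single vectors $\pm(\zz_i(j))_{i\in[m]}$. Let $c_2=1$ and $c_1=2\ln(2d)$. By Proposition~\ref{prop:main} and (F1), with probability at least $1-\delta$,
\begin{equation}\label{eq:uniform}
\sup_{h\in\HH_{p,0}}|\ell(h,\DD)-\ell(h,S)|\le 2B\sqrt{\frac{c_p}{m}}+\frac{4B+2}{m}+\sqrt{\frac{8k\ln(2dm^2)}{m}}+\sqrt{\frac{\ln(2/\delta)}{2m}}.
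\end{equation}
Since $k\le d$, this is at most $\epsilon/3$ once $m$ exceeds a suitable absolute constant times $(c_pB^2+k\ln(d/\epsilon)+\ln(1/\delta))/\epsilon^2$. Any $h\in\HH_{p,0}$ that minimizes $\ell(h,S)$ to within $\epsilon/3$ then minimizes $\ell(h,\DD)$ to within $\epsilon$.
\end{proof}

This completes the proof of the main theorem. The costs add because (F3) is applied to loss vectors, which lie in $[0,1]^m$ whatever the value of $B$.

The proposition also recovers the bound of \citet{sabato2013} that the earlier proof imports. There $\|\ww\|_2\le1$, and the only assumption on the data is $\E\|P\xx\|_2^2\le b^2$ for an orthogonal projection $P$ with a $k$-dimensional kernel. Put $\beta^2=\frac1m\sum_i\|P\xx_i\|_2^2$. Take $A=\{(y_i\inner{\ww,P\xx_i})_i:\|\ww\|_2\le1\}$, $B=\beta\sqrt m$, and $\zz_i=y_i(I-P)\xx_i$, viewed in $\reals^k$. Then $\RR(L)\le3\beta/\sqrt m+1/m+\sqrt{2k\ln(2km^2)/m}$. As $\E\beta\le b$, the expected Rademacher complexity is $O(\sqrt{(b^2+k\ln(2m))/m})$, the case $k>m$ being trivial.

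\paragraph{The Realizable Case:}
\citet{cohen2019} pass from $1/\epsilon^2$ to $1/\epsilon$ by boosting. For $(k,B)$-realizable distributions, the faster rate is also an immediate corollary of two classical facts.

\medskip\noindent\textbf{(F5) Perceptron.}
\emph{Start from $\ww=0$ and make $M$ updates $\ww\leftarrow\ww+y\xx$, each on an example with $\|\xx\|_2\le1$ and $y\inner{\ww,\xx}\le0$. If $\|\ww^*\|_2\le B$, and $y\inner{\ww^*,\xx}\ge1$ in all but $C$ updates, then $M\le B^2+2(B+1)C$.}

The quantity $\|\ww-\ww^*\|_2^2$ starts at no more than $B^2$, and an update adds at most $1-2y\inner{\ww^*,\xx}$ to it. Thus $0\le B^2-(M-C)+(1+2B)C$.

\medskip\noindent\textbf{(F6) Compression.}
\emph{Fix $T<m$ and $N$ maps from lists of labeled examples to classifiers. With probability at least $1-\delta$, every classifier that is correct on $S$, and is the image under one of the maps of a list of at most $T$ members of $S$, has error at most}
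\[
\eta=\frac{\ln N+T\ln(m+1)+\ln(1/\delta)}{m-T}.
\]

There are at most $N(m+1)^T$ choices of a map and a list of indices, with repetitions allowed. For each choice, condition on the listed examples. If the resulting classifier has error above $\eta$, it is correct on the unlisted examples with probability at most $e^{-\eta(m-T)}$. Take a union bound.

\begin{corollary}\label{cor:real}
$(k,B)$-realizable distributions can be learned from $\tilde O\big((k\log d+B^2)/\epsilon\big)$ examples.
\end{corollary}

\begin{proof}
For each $\KK$ of size at most $k$, make Perceptron updates on the examples that $\KK$ does not cover, until none is possible or $\lfloor B^2\rfloor$ have been made. Form the classifier that predicts $1$ exactly when $\KK$ covers $\xx$ or $\inner{\ww,\xx}>0$. Return any of these classifiers that is correct on $S$. The one for $\KK^*$ qualifies, by (F5) with $C=0$. Apply (F6) with $N\le(d+1)^k$ and $T=B^2$.
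\end{proof}

\section{Efficient Algorithms}

The learner of Corollary~\ref{cor:real} searches over all sets of rules. \citet{cohen2019} avoid the search at the price of a factor $B$ on $k$, by boosting a greedy learner. We reach their bound with a single online algorithm, and then check that Proposition~\ref{prop:main} also serves their algorithm. We assume $B\ge1$, since otherwise every label of a $(k,B)$-realizable distribution is $1$.

\subsection{An Efficient Online Algorithm}

The algorithm in Figure~\ref{fig:alg} runs Winnow \citep{littlestone1988} next to the Perceptron, and predicts $1$ when either of them does.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.9\textwidth}
Start with $\ww=0$ and $\uu(j)=1/d$ for all $j\in[d]$.

Given $\xx$, let $J=\{j:\xx(j)>0\}$ and $U=\sum_{j\in J}\uu(j)$.

Predict $1$ if $U\ge1$ or $\inner{\ww,\xx}>0$, and $-1$ otherwise. After a mistake:
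\begin{itemize}
\item[(a)] if $y=1$, double $\uu(j)$ for all $j\in J$ and add $\xx$ to $\ww$;
\item[(b)] if $y=-1$ and $U<1$, subtract $\xx$ from $\ww$;
\item[(c)] if $y=-1$ and $U\ge1$, set $\uu(j)=0$ for all $j\in J$.
\end{itemize}
\end{minipage}}
\caption{Winnow combined with the Perceptron.}\label{fig:alg}
\end{figure}

\begin{theorem}\label{thm:eff}
$(k,B)$-realizable distributions can be learned in polynomial time from $\tilde O\big((kB\log d+B^2)/\epsilon\big)$ examples.
\end{theorem}

To learn from $S$, cycle through it until a whole pass produces no mistake. By the next lemma, this takes at most $T+1$ passes. The final classifier is correct on $S$ and is determined by the list of mistakes. So (F6) with $N=1$ proves the theorem.

\begin{lemma}
On any sequence of examples from the support of a $(k,B)$-realizable distribution, the algorithm makes at most $T=2B^2+4(B+1)k\lceil\log_2d\rceil+1$ mistakes.
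\end{lemma}

\begin{proof}
Consider any finite initial segment. No negative example is covered by $\KK^*$, so a weight $\uu(j)$ with $j\in\KK^*$ is never set to zero. It is doubled only while it is below $1$, hence at most $\lceil\log_2d\rceil$ times. Each mistake on an example covered by $\KK^*$ doubles such a weight, so there are at most $k\lceil\log_2d\rceil$ of these mistakes.

Let $M$ count the mistakes of types (a) and (b). Each is a Perceptron update with $y\inner{\ww,\xx}\le0$, so (F5) gives $M\le B^2+2(B+1)k\lceil\log_2d\rceil$.

Finally, $\sum_j\uu(j)$ starts at $1$ and stays nonnegative. It rises by less than $1$ in case (a) and falls by at least $1$ in case (c). So case (c) occurs at most $M+1$ times, and there are at most $2M+1\le T$ mistakes.
\end{proof}

\subsection{The Greedy Algorithm}

Let $k'=100k(B+1)$. The \emph{GreedyRule} algorithm of \citet{cohen2019} keeps adding to a set $\KK$ a feature that covers no negative example of $S$ and more than $m/k'$ of the examples not yet covered. It then minimizes the hinge loss $\max\{0,1-y\inner{\ww,\xx}\}$ on the remaining examples, subject to $\|\ww\|_2\le B$. Thus $|\KK|\le k'$, and the output is the sign of
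\[
h(\xx)=\inner{\ww,\xx}+(B+1)\sum_{j\in\KK}\one[\xx(j)>0].
\]
Their bound on the training loss runs as follows. At termination, each feature of $\KK^*$ covers at most $m/k'$ remaining examples. So the total hinge loss of $\ww^*$ on the remaining examples is at most $k(m/k')(B+1)=m/100$. The same holds for the minimizer $\ww$, and $h$ has no loss on the examples covered by $\KK$. Hence $\ell(h,S)\le1/100$.

Now apply Proposition~\ref{prop:main} with the set $A$ used for Theorem~\ref{thm:20}, with $\zz_i=y_i(\one[\xx_i(j)>0])_{j\in[d]}$, and with sparsity $\min\{d,\lfloor k'\rfloor\}$. Together with (F1), it shows that $h$ has error at most $1/4$, with probability $1-\delta$, from $m_0=O(kB\log d+B^2+\log(1/\delta))$ examples. This is their weak learning lemma. It holds for every reweighting of $\DD$, since Definition~\ref{def:real} depends only on the support. Boosting turns such a learner into one with error $\epsilon$ from $\tilde O(m_0/\epsilon)$ examples \citep{freund1995,freund1997}, which gives Theorem~\ref{thm:eff} for their \emph{BoostRule} algorithm as well.

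\section{Related Work}\label{sec:related}

The model, and the bounds above up to logarithmic factors, are due to \citet{cohen2019}. The only earlier proof of Theorem~\ref{thm:20} that we know is theirs. It reduces the theorem, by rescaling and a union bound over supports, to the upper bound of \citet[Section 6]{sabato2013}. Theorem~\ref{thm:10} requires a separate adaptation.

Sabato et al.\ write the ramp loss as a sum of two functions, where the class of the second depends on the first. They prove a covering lemma for such sums, a lemma that the dependence is Lipschitz in Hausdorff distance, and a lemma on pseudo-dimension. They then bound one covering number by pseudo-dimension and the other by Sudakov's minoration theorem, and finish by chaining and (F1). We share their split of the predictor into a bounded part and a low-dimensional part, and their use of (F1). Proposition~\ref{prop:main} and (F2)--(F4) replace everything in between. Their bound, as stated and as used by Cohen et al., has complexity term $(k+B^2)\ln m$ for a fixed support, and ours is $k\ln m+B^2$. Their calculation itself ends with $k+B^2\ln^2m$, which puts the logarithms on the other term.

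The work closest in method is \citet{maurer2014}. They state a sharper form of (F3), which they regard as already known, and apply it to structured sparsity and dictionary learning. For subspace learning they combine it with a finite net of a bounded parameter set. Here the parameter $\vv$ is unbounded, and clipping and counting on the sample take the place of the net. The clipping extends the familiar observation that the unregularized bias of a bounded linear predictor can be confined to an interval. Bounds that add a dimension term to a margin term also appear in kernel learning, where \citet{srebro2006} obtain them from covering numbers.

None of the six facts is new. For (F1) see also \citet{bartlett2002}. Fact (F2) is the contraction principle of \citet{ledoux1991}, in the form given by \citet{meir2003}. Fact (F4) is the classical count of cells of a hyperplane arrangement \citep[see][]{cover1965}. Fact (F5) is the bound of \citet{novikoff1962}, with the usual allowance for margin violations \citep[see][]{freund1999}. Fact (F6) is due to \citet{littlestone1986}, and its use for the Perceptron is standard \citep{graepel2005}. Our accounting for the weights $\uu$ is the analysis of Winnow by \citet{littlestone1988}, to which we add only the coupling with the Perceptron.

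\section{Summary}

Under the ramp loss, an unrestricted sparse predictor added to a bounded class acts on a sample like one of a small number of fixed offsets. This observation and textbook inequalities prove the sample complexity theorem for rules-first classifiers, for both norms, with the explicit uniform bound \eqref{eq:uniform}. The realizable bounds follow directly from the Perceptron and Winnow. We have not revisited the lower bounds or the evidence of computational hardness discussed by \citet{cohen2019}.

\end{document}
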